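# The Round-off Floor for the Eigenvalues of the Kernel Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract**

Braun (2006) bounds the error of a single eigenvalue of the kernel matrix by a relative term plus an absolute term, and observes that in finite precision the absolute term cannot be removed. We determine how small it can be made. We consider a non-constant real-analytic Mercer kernel on a ball in $\mathbb R^d$, a sample of size $n$ from a density bounded above and below, and kernel values rounded to precision $\varepsilon$. All results hold up to powers of $\log(1/\varepsilon)$, for small $\varepsilon$ and for $n$ exceeding such a power.

For every monotone rounding rule with $O(1/\varepsilon)$ levels, the absolute term is at least $\varepsilon n^{-1/2}+\varepsilon^{1+d/2}$, so it does not vanish as $n\to\infty$. For several classes of kernels we prove matching bounds of the form $\varepsilon n^{-1/2}+\varepsilon^\gamma$. For the Gaussian kernel on a ball of diameter at least twice the kernel width, $\gamma$ equals $d/2+1$ in a logarithmic format, $d/2+5/6$ in fixed point, and $\min(d/2+5/6,\,2)$ in floating point. On an interval we find the fixed-point exponent of every kernel in our class. For Braun's sine kernel with eigenvalues $e^{-i}$ it is $13/10$.

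**Keywords:** kernel matrix, eigenvalues, lower bounds, rounding, oscillatory integral operators

## 1. Introduction

The eigenvalues $l_i$ of a normalized kernel matrix approximate the eigenvalues $\lambda_i$ of an integral operator. Smooth kernels have very small eigenvalues, and an error bound is informative for these only if it shrinks with them. Braun (2006) proved bounds of the form

$$|l_i-\lambda_i|\le\lambda_i\cdot(\text{relative term})+(\text{absolute term}),$$

and raised the question whether the absolute term is an artifact. In one of his experiments the computed errors stop decreasing and eventually exceed his bound. He attributes this to round-off, and concludes that computed eigenvalues always stagnate at some level (his Section 7.1). The level is not quantified there.

For analytic kernels, this level decides how far such bounds can be improved for a stored matrix. In exact arithmetic the absolute term can be reduced to $\exp(-n^c)$, by a variant of Braun's argument (Lemma 6). If each kernel value is rounded with error at most $\varepsilon$, Weyl's inequality adds a term $\varepsilon$. If the rounding errors were independent and centered, they would add only $O(\varepsilon n^{-1/2})$, and a large sample would make up for a low precision.

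We show that neither answer is correct in general. The rounding errors are themselves the values of a kernel, and the integral operator of that kernel persists as $n\to\infty$. For the kernels and formats treated below, the best absolute term is, up to logarithms,

$$\varepsilon n^{-1/2}+\varepsilon^\gamma .$$

The exponent $\gamma>1$ depends on the dimension, the geometry of the kernel and the number format. No monotone rule with $O(1/\varepsilon)$ levels achieves $\gamma>1+d/2$.

### Overview

Section 2 states the results, and Sections 3–6 prove them. Section 7 works out examples. Earlier work is discussed in Section 8, and open questions in Section 9. The Appendix states the classical theorems that we use.

## 2. The Main Results

We first give a lower bound for a general format, and then matching bounds for non-degenerate and for degenerate kernels.

### 2.1 Preliminaries

Throughout, $\mathcal X\subset\mathbb R^d$ is a closed ball, and $\mu$ is a probability measure on $\mathcal X$ whose density lies between two positive constants. The Mercer kernel $k$ is non-constant, real-analytic in a neighborhood of $\mathcal X\times\mathcal X$, and satisfies $|k|\le1$. Its eigenvalues on $L^2(\mu)$ are $\lambda_1\ge\lambda_2\ge\dots$. Given an i.i.d. sample $X_1,\dots,X_n$ from $\mu$, the matrix $\mathbf K_n=(k(X_i,X_j)/n)$ has eigenvalues $l_1\ge\dots\ge l_n$.

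Let $\varepsilon=2^{-p}$ with $p\in\mathbb N$. A *format* assigns to each $\varepsilon$ a non-decreasing function $Q$ on the range of $k$ with $|Q(t)-t|\le\varepsilon$. With the sawtooth function $\sigma(t)=\lfloor t+\frac12\rfloor-t$, the three standard formats are:

- *fixed point:* $Q(t)=t+\varepsilon\sigma(t/\varepsilon)$;
- *floating point:* $Q(0)=0$, and $Q(t)=t+h\sigma(t/h)$ with $h=2^\alpha\varepsilon$ for $2^\alpha\le|t|<2^{\alpha+1}$, $\alpha\in\mathbb Z$;
- *logarithmic,* for $k>0$: $Q(t)=t\exp\big(\varepsilon\sigma(\varepsilon^{-1}\log t)\big)$.

The rounded matrix $\tilde{\mathbf K}_n=(Q(k(X_i,X_j))/n)$ has eigenvalues $\tilde l_1\ge\dots\ge\tilde l_n$. These are its exact eigenvalues, so errors made by an eigenvalue solver are not counted.

Constants $c,C>0$ may change from line to line. They may depend on $k$, $\mu$ and the parameters fixed in a statement, but never on $\varepsilon$, $n$ or an index. Put

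$$F_\gamma=\varepsilon n^{-1/2}+\varepsilon^\gamma .$$

**Definition 1** *We say that* $\mathrm{Upper}(\gamma)$ *holds if for every $\delta\in(0,1)$ there is $C$ such that, for all small $\varepsilon$ and all $n\ge p^C$, with probability at least $1-\delta$,*

$$|\tilde l_i-\lambda_i|\le\lambda_i\,(p^Cn^{-1/2}+\varepsilon^2)+p^CF_\gamma\qquad\text{for all }i\le n .$$

*We say that* $\mathrm{Lower}(\gamma)$ *holds if for every $\delta\in(0,1)$ and $B>0$ there is $C$ such that, for all small $\varepsilon$ and all $n\ge p^C$, with probability at least $1-\delta$,*

$$\lambda_i\le\varepsilon^B\quad\text{and}\quad|\tilde l_i-\lambda_i|\ge p^{-C}F_\gamma\qquad\text{for some }i\le n .$$

*If both hold, $\gamma$ is the* round-off exponent *of $k$ in the given format.*

Since $B$ is arbitrary, $\mathrm{Lower}(\gamma)$ excludes a smaller absolute term even if the relative term is allowed to be a power of $1/\varepsilon$. Taking $n$ and $B$ large shows that

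$$\mathrm{Upper}(\gamma)\text{ and }\mathrm{Lower}(\gamma')\quad\Longrightarrow\quad\gamma\le\gamma'. \tag{1}$$

In particular, the exponent is unique.

### 2.2 The Basic Lower Bound

**Theorem 2 (Basic Lower Bound)** *Fix $A>0$ and an interval $J$ of positive length in the range of $k$. If $Q$ takes at most $A/\varepsilon$ values on $J$ for every $\varepsilon$, then* $\mathrm{Lower}(1+d/2)$ *holds.*

The theorem covers every format that stores a number in $p+O(1)$ bits, even one whose levels are designed for the given $k$ and $\mu$. It covers the three standard formats by taking $J$ away from zero.

### 2.3 Matching Bounds I: Non-Degenerate Kernels

Write $\partial_x\partial_yk$ for the $d\times d$ matrix of mixed second derivatives.

**Theorem 3 (Non-Degenerate Kernels)**

*(a) If $\partial_x\partial_yk$ is invertible on $\mathcal X\times\mathcal X$, the fixed-point exponent is $1+d/2$.*

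*(b) If $k>0$ and $\partial_x\partial_y\log k$ is invertible on $\mathcal X\times\mathcal X$, the exponent in the logarithmic format is $1+d/2$.*

*(c) Suppose that $\partial_x\partial_yk$ has rank at least $2$ on $\mathcal X\times\mathcal X$, and that $k$ equals a power of two at an interior point where $\nabla_xk\neq0$ and $\nabla_yk\ne0$. Then the floating-point exponent is $2$.*

By (a) and (b), the exponent in Theorem 2 is optimal. By (c), floating point gains nothing from further dimensions. The cause is the abrupt change of the grid spacing at powers of two.

### 2.4 Matching Bounds II: Degenerate Kernels

Let $d=1$, and expand $k=\sum c_{ij}(x-x_0)^i(y-y_0)^j$ at $z=(x_0,y_0)$. The *reduced Newton polygon* at $z$ is the convex hull of the quadrants $(i,j)+[0,\infty)^2$ with $i,j\ge1$ and $c_{ij}\neq0$. It is non-empty, because a positive semidefinite kernel of the form $f(x)+f(y)$ is constant. Let $\Delta(z)$ be the least $t$ such that $(t,t)$ lies in this polygon, and let $\Delta=\sup_{z\in\mathcal X\times\mathcal X}\Delta(z)$.

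**Theorem 4 (Kernels on an Interval)** *If $d=1$, then $\Delta$ is finite and the fixed-point exponent is $1+1/(2\Delta)$. If $k>0$, the floating-point exponent has the same value.*

Next let $k(x,y)=g(\|x-y\|)$ in any dimension, and let $D$ be the diameter of $\mathcal X$. Let $\nu(u)$ be the least integer $j\ge2$ with $g^{(j)}(u)\ne0$.

**Theorem 5 (Radial Kernels)** *Suppose that $g''(0)<0$, that $g>0$ and $g'<0$ on $(0,D]$, and that $\nu=\max_{[0,D]}\nu(u)$ is attained in $(0,D)$. Then the fixed-point exponent is*

$$\gamma=\frac{d+1}2+\frac1\nu .$$

*If $(g(D),g(0))$ contains a power of two, the floating-point exponent is $\min(\gamma,2)$.*

For $g(u)=e^{-u^2/2}$, the only positive zero of $g''$ is the simple zero $u=1$, and $\partial_x\partial_y\log k$ is the identity. Theorems 3(b) and 5 therefore give Table 1.

| Format | $d=1$ | $d=2$ | $d\ge3$ |
|---|---|---|---|
| logarithmic | $3/2$ | $2$ | $d/2+1$ |
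| fixed point | $4/3$ | $11/6$ | $d/2+5/6$ |
| floating point | $4/3$ | $11/6$ | $2$ |

Table 1: Round-off exponents of $e^{-\|x-y\|^2/2}$ on a ball of diameter $D\ge2$. Each format uses $p+O(1)$ bits on the range of this kernel.

### Overview of Sections 3–6

Section 3 reduces both properties in Definition 1 to estimates for the *error kernel*

$$\rho=Q\circ k-k .$$

The remaining arguments are deterministic. Section 4 proves Theorem 2, Section 5 proves Theorem 3, and Section 6 proves Theorems 4 and 5. We always assume that $\varepsilon$ is small enough.

## 3. Reduction to the Error Kernel

For a kernel $f$, let $s_j(f)$ be the singular values of its integral operator, and put $\|f\|_{\rm op}=s_1(f)$. The quantity

$$\operatorname{tail}_m(f)=\sum_{j>m}s_j(f)^2$$

is the squared $L^2$ distance from $f$ to the kernels of rank at most $m$. We use the same notation for matrices.

Restricting $f$ to a product set cannot increase any $s_j(f)$. Passing between $\mu$ and Lebesgue measure changes the $s_j(f)$ by bounded factors, so Sections 4–6 use Lebesgue measure. When several events are intersected, $\delta$ is tacitly divided by their number.

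The first lemma is Braun's perturbation argument with a polynomial truncation in place of the Mercer truncation.

**Lemma 6** *Fix $B$ and $\delta$. There is $r\le Cp^d$ such that $\lambda_{r+1}\le\varepsilon^B$, and $l_{r+1}\le\varepsilon^B$ whenever $n>r$. For $n\ge p^C$, with probability at least $1-\delta$,*

$$|l_i-\lambda_i|\le\lambda_i\,p^Cn^{-1/2}+3\varepsilon^B\qquad\text{for all }i\le n .$$

**Proof** By Theorem A.3, $k$ is uniformly within $\varepsilon^B$ of a symmetric polynomial kernel of degree $q\le Cp$. Write this kernel as $\phi(x)^\top\mathbf A\phi(y)$, where the $r\le Cq^d$ entries of $\phi$ form an $L^2(\mu)$-orthonormal basis of the polynomials of degree at most $q$. Its rank is at most $r$, which proves the first claim.

By the gradient bound in Theorem A.3, a polynomial $P$ of degree at most $q$ satisfies $|P|\ge\frac12\sup|P|$ on a set of measure at least $cq^{-2d}$. Hence $\sup P^2\le Cq^{2d}\int P^2d\mu$, and so $\|\phi(x)\|^2\le Cq^{2d}$.

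Let $\Psi$ have rows $n^{-1/2}\phi(X_i)^\top$, and put $\mathbf G=\Psi^\top\Psi$. Then $\mathrm E\|\mathbf G-\mathbf I\|_{\rm HS}^2\le Cq^{2d}r/n$. With probability at least $1-\delta$ we thus have $\kappa:=\|\mathbf G-\mathbf I\|\le p^Cn^{-1/2}$, and $\kappa<1$ once $n$ exceeds a large power of $p$.

Let $a_i$ and $b_i$ be the positive eigenvalues of $\mathbf A$ and $\Psi\mathbf A\Psi^\top$, in decreasing order and padded with zeros. The latter matrix has the same non-zero eigenvalues as $\mathbf G^{1/2}\mathbf A\mathbf G^{1/2}$, so Ostrowski's theorem gives $|b_i-a_i|\le\kappa a_i$. Weyl's theorem gives $|a_i-\lambda_i|\le\varepsilon^B$ and $|b_i-l_i|\le\varepsilon^B$. These three inequalities prove the second claim. ■

**Lemma 7** *Let $f$ be a measurable kernel with $|f|\le1$, not necessarily symmetric. Let $n\ge2$ and $\mathbf F=(f(X_i,X_j)/n)$. With an absolute constant $C$:*

*(a) $\mathrm E\|\mathbf F\|\le C\big(\|f\|_{\rm op}+\sqrt{\log n/n}\big)$.*

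*(b) $\mathrm P\{s_m(\mathbf F)<s_m(f)/6\}\le Cm/(n\,s_m(f)^2)$.*

*(c) With probability at least $1-\delta$, $\;9\operatorname{tail}_m(\mathbf F)\ge\operatorname{tail}_m(f)-C\sqrt{m/(n\delta)}$.*

**Proof** Let $\hat\Sigma=N^{-1}\sum Z_i\otimes Z_i$ for $N$ i.i.d. vectors of norm at most $1$ in a Hilbert space, and let $\Sigma=\mathrm E\hat\Sigma$. We use three facts.

(i) $\mathrm E\|\hat\Sigma\|\le2\|\Sigma\|+C\log(2N)/N$. This follows from Theorem A.2.

(ii) $\mathrm P\{\lambda_m(\hat\Sigma)<\lambda_m(\Sigma)/2\}\le4m/(N\lambda_m(\Sigma))$. Indeed, project $Z_i$ onto the leading $m$ eigenvectors of $\Sigma$ and apply $\Sigma^{-1/2}$. The resulting vector $Z'$ has second moment $\mathbf I_m$ and $\mathrm E\|Z'\|^4\le m/\lambda_m(\Sigma)$. Now use Chebyshev's inequality in the Hilbert–Schmidt norm.

(iii) The sums $\sum_{j>m}\lambda_j(\hat\Sigma)$ and $\sum_{j>m}\lambda_j(\Sigma)$ differ by at most $(1+\sqrt m)N^{-1/2}$ in $L^2$. Indeed, $\operatorname{Var}\operatorname{tr}\hat\Sigma\le1/N$ and $\mathrm E\|\hat\Sigma-\Sigma\|_{\rm HS}^2\le1/N$, and the sum of the leading $m$ eigenvalues is $\sqrt m$-Lipschitz in that norm.

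Take independent samples $(X_i)$ and $(Y_j)$ of size $N$, and put $\mathbf A=(f(X_i,Y_j)/N)$. Let $T$ be the integral operator of $f$, and define $S:L^2(\mu)\to\mathbb R^N$ by $(S\varphi)_i=N^{-1/2}\langle f(X_i,\cdot),\varphi\rangle$. The three facts apply twice:

- with $Z_i=f(X_i,\cdot)$, where $\hat\Sigma=S^*S$ and $\Sigma=T^*T$;
- conditionally on $(X_i)$, with $Z_j=N^{-1/2}(f(X_i,Y_j))_i$, where $\hat\Sigma=\mathbf A\mathbf A^\top$ and $\Sigma=SS^*$.

This gives $\mathrm E\|\mathbf A\|^2\le4\|f\|_{\rm op}^2+C\log(2N)/N$. It also gives $s_m(\mathbf A)\ge s_m(f)/2$ except with probability $12m/(Ns_m(f)^2)$. Finally, $\operatorname{tail}_m(\mathbf A)$ is within $2(1+\sqrt m)N^{-1/2}$ of $\operatorname{tail}_m(f)$ in $L^2$.

For $N=\lfloor n/2\rfloor$ and $Y_j=X_{N+j}$, the matrix $(N/n)\mathbf A$ is a submatrix of $\mathbf F$. So $s_j(\mathbf F)\ge s_j(\mathbf A)/3$, which proves (b) and (c).

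For (a), the diagonal of $\mathbf F$ has norm at most $1/n$. The off-diagonal part is four times the average, over all $I\subset\{1,\dots,n\}$, of the $I\times I^c$ block of $\mathbf F$. Each block is distributed as a submatrix of $\mathbf A$ with $N=n$. ■

Call an integer $m$ *admissible* if $2\le m\le\varepsilon^{-1/3}$. Since $m\ge2$, constant factors can be absorbed into powers of $m$.

**Proposition 8** *(a) If $\|\rho-\theta k\|_{\rm op}\le p^C\varepsilon^\gamma$ for some $\theta\in[0,\varepsilon^2]$, then* $\mathrm{Upper}(\gamma)$ *holds.*

*(b) Suppose there is a constant $b$ such that, for all admissible $m$,*

$$\operatorname{tail}_m(\rho)\ge\varepsilon^2m^{-b},\qquad s_m(\rho)\ge\varepsilon^\gamma m^{-b}. \tag{2}$$

*Then* $\mathrm{Lower}(\gamma)$ *holds.*

**Proof** (a) Treating $n\le\varepsilon^{-4\gamma}$ and $n>\varepsilon^{-4\gamma}$ separately shows that $\varepsilon\sqrt{\log n/n}\le p^CF_\gamma$. Apply Lemma 7(a) to $(\rho-\theta k)/(2\varepsilon)$. By Markov's inequality,

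$$\|\tilde{\mathbf K}_n-(1+\theta)\mathbf K_n\|\le p^CF_\gamma$$

with probability at least $1-\delta$. Weyl's theorem and Lemma 6 with $B=\gamma$ give the claim.

(b) We may assume $B\ge\gamma+1$. Take $r$ from Lemma 6, and put $m=2r+1$ and $\mathbf R=\tilde{\mathbf K}_n-\mathbf K_n$. For $n\ge p^C$, Lemma 7(c) applied to $\rho/\varepsilon$ gives, with probability at least $1-\delta$,

$$n\,s_m(\mathbf R)^2\ge\operatorname{tail}_m(\mathbf R)\ge\varepsilon^2m^{-b}/18. \tag{3}$$

If $n\ge Cm^{2b+1}\varepsilon^{2-2\gamma}/\delta$, Lemma 7(b) also gives $s_m(\mathbf R)\ge\varepsilon^\gamma m^{-b}/6$. For smaller $n$ we have $\varepsilon^\gamma\le p^C\varepsilon n^{-1/2}$. In both cases $s_m(\mathbf R)\ge p^{-C}F_\gamma$, and hence

$$s_{r+1}(\tilde{\mathbf K}_n)\ge s_{2r+1}(\mathbf R)-l_{r+1}\ge p^{-C}F_\gamma-\varepsilon^B .$$

So at least $r+1$ of the numbers $|\tilde l_i|$ are this large. One of them has $i>r$, and for this index $\lambda_i\le\varepsilon^B$. ■

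## 4. The Basic Lower Bound

Near a jump of $Q$, the error kernel resembles the indicator of a triangle, which is far from having low rank. We add up this obstruction over many disjoint rectangles.

The zero sets of $\nabla_xk$ and $\nabla_yk$ are null, because $k$ is analytic, symmetric and non-constant. Choose an interior point $(x_0,y_0)$ outside both sets at which $t_0=k(x_0,y_0)$ is interior to $J$.

Use separate orthonormal coordinates $x=(x_1,x')$ and $y=(y_1,y')$ centered at $x_0$ and $y_0$. They can be chosen so that, on a product $U\times V$ of small centered cubes, $k$ takes values in the interior of $J$ and

$$c\le\partial_{x_1}k\le C,\qquad c\le\partial_{y_1}k\le C. \tag{4}$$

By the implicit function theorem there are $\varrho>0$ and an interval $J'\subset J$ around $t_0$ with the following property. For $t\in J'$ and $|x_1|,\|x'\|,\|y'\|\le\varrho$, the equation $k=t$ has a solution $y_1=\eta_t(x_1)$ in $U\times V$, with $-C\le\eta_t'\le-c$. We suppress its dependence on $x'$ and $y'$.

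**Lemma 9** *Under the hypothesis of Theorem 2 there is a constant $b_0$ such that the following holds for every $M\ge2$. There are $w\in[\varepsilon M^{-b_0},\varepsilon/2]$ and at least $c/\varepsilon$ disjoint intervals $[t-w,t+w]\subset J'$, for each of which $Q$ is constant on $[t-w,t-w/M)$ and on $(t+w/M,t+w]$. The difference $a_t$ of these two values lies in $[c\varepsilon,3\varepsilon]$. The constants do not depend on $M$.*

**Proof** Place at least $c/\varepsilon$ disjoint blocks of length $5\varepsilon$ in $J'$. Since $Q$ has at most $A/\varepsilon$ jumps there, at least half of the blocks contain at most $b_0$ jumps, for a suitable integer $b_0$.

Over the central part of length $3\varepsilon$ of such a block, $Q$ increases by at least $\varepsilon$. It therefore has a jump of height at least $\varepsilon/b_0$ at some point $t$ of that part. The $b_0$ disjoint sets

$$\{t':\ \varepsilon M^{-s-1}<|t'-t|\le\varepsilon M^{-s}\},\qquad s=1,\dots,b_0,$$

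lie in the block, so one of them contains no jump. A single value of $s$ works for a fraction $1/b_0$ of these blocks. Put $w=\varepsilon M^{-s}$. Monotonicity gives $a_t\ge\varepsilon/b_0$, and $a_t\le2w+2\varepsilon\le3\varepsilon$. ■

**Lemma 10** *Under the hypothesis of Theorem 2, both inequalities in (2) hold with $\gamma=1+d/2$.*

**Proof** Let $\rho_0$ be the restriction of $\rho$ to $U\times V$. Apply Lemma 9 with $M=C_1m$, where $C_1$ is a large constant.

Fix $x'$ and $y'$ of norm at most $\varrho$. Place at least $c/w$ disjoint intervals $I$ of length $c_1w$ in $[-\varrho,\varrho]$. For each $t$ from Lemma 9, consider the rectangles $\Pi=I\times\eta_t(I)$ in the $(x_1,y_1)$-plane. If $c_1$ is small, then $|k-t|\le w$ on $\Pi$. Hence all these rectangles are disjoint, and there are at least $c/(\varepsilon w)$ of them.

On $\Pi$, the function $Q\circ k$ equals a constant plus $a_t1_{\{k>t\}}$, except where $|k-t|\le w/M$. By (4) the exceptional set has area at most $Cw^2/M$, and the discrepancy there is at most $3\varepsilon$. Moreover, $k$ is within $Cw^2$ of an affine function on $\Pi$. Therefore

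$$\rho=a_t1_{\{k>t\}}+f_1+f_2\quad\text{on }\Pi,$$

where $f_1$ has rank at most $2$ and $\|f_2\|_{L^2(\Pi)}\le C\varepsilon wM^{-1/2}+Cw^3$.

The bi-Lipschitz substitution $y_1=\eta_t(z)$ turns $1_{\{k>t\}}$ into the Volterra kernel $1_{\{x_1>z\}}$ on $I\times I$, whose singular values are $|I|/(\pi(j-\frac12))$. So $a_t1_{\{k>t\}}$ has distance at least $c\varepsilon wm^{-1/2}$ from every kernel of rank at most $m+2$. For large $C_1$ and admissible $m$, the norm of $f_2$ is at most half of this distance.

Thus every kernel of rank at most $m$ has squared distance at least $c\varepsilon^2w^2/m$ from $\rho$ on each $\Pi$. Summing over the rectangles and integrating over $x'$ and $y'$ gives, for a constant $b_1$,

$$\operatorname{tail}_m(\rho_0)\ge c\varepsilon w/m\ge\varepsilon^2m^{-b_1}. \tag{5}$$

Next, cut $U$ into $N\le Cv^{-d}$ cubes of side at most $v\le\varepsilon$, and replace $x$ in $\rho_0(x,y)$ by the center of its cube. The new kernel has rank at most $N$. It differs from $\rho_0$ by at most $Cv$, unless $k(x,y)$ is within $Cv$ of a jump of $Q$. By (4) this happens on a set of measure at most $Cv/\varepsilon$, where the difference is at most $2\varepsilon$. Hence $\operatorname{tail}_N(\rho_0)\le C\varepsilon v$.

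Taking $v=c\varepsilon m^{-b_1}$ with small $c$, we obtain from (5)

$$Ns_m(\rho_0)^2\ge\operatorname{tail}_m(\rho_0)-\operatorname{tail}_N(\rho_0)\ge\tfrac12\varepsilon^2m^{-b_1}.$$

So $s_m(\rho)^2\ge c\,\varepsilon^{2+d}m^{-(d+1)b_1}$. ■

**Proof (of Theorem 2)** Combine Lemma 10 with Proposition 8(b). ■

Lemma 10 supplies the first inequality in (2) for all three standard formats. To prove $\mathrm{Lower}(\gamma)$ for these formats, it now suffices to prove the second.

## 5. Matching Bounds I: Non-Degenerate Kernels

Write $e(t)=e^{2\pi\mathrm it}$. We say that $k$ has *decay* $\beta>0$ if

$$\|e(\tau k)\|_{\rm op}\le C(1+|\tau|)^{-\beta}\qquad\text{for all }\tau\in\mathbb R .$$

The Fourier coefficients of the sawtooth satisfy $\hat\sigma(0)=0$ and $|\hat\sigma(j)|=1/(2\pi|j|)$. The Fourier series of a periodic function of bounded variation has bounded partial sums, and converges to the function away from its jumps. Since the level sets of $k$ are null, the expansions of kernels below converge in $L^2$, hence in operator norm.

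### 5.1 The Norm of the Error Kernel

**Lemma 11** *If $k$ has decay $\beta$, then $\|\rho\|_{\rm op}\le C\varepsilon^{1+\beta}$ in fixed point, and $\|\rho\|_{\rm op}\le Cp\,\varepsilon^{\min(1+\beta,2)}$ in floating point.*

**Proof** In fixed point, $\rho=\varepsilon\sum_{j\ne0}\hat\sigma(j)e(jk/\varepsilon)$, and the $j$th term has norm at most $C\varepsilon^{1+\beta}|j|^{-1-\beta}$.

In floating point we may assume $\beta\le1$. We have $\rho=\sum_If_I\circ k$, where $I=\pm[2^\alpha,2^{\alpha+1}]$ with $\alpha\le-1$, $h=2^\alpha\varepsilon$, and $f_I(t)=h\sigma(t/h)1_I(t)$. Each $I$ consists of $1/\varepsilon$ full periods, so

$$\hat f_I(\tau)=h^2\,W(h\tau)\sum_je(-jh\tau),\qquad W(u)=\int_0^1\sigma(t)e(-ut)\,dt,$$

where $j$ runs over $1/\varepsilon$ consecutive integers.

Since $\sigma$ has mean zero and bounded variation, $|W(u)|\le C\min(|u|,|u|^{-1})$. The geometric sum has modulus at most $\min(\varepsilon^{-1},\operatorname{dist}(h\tau,\mathbb Z)^{-1})$. It follows that $|\hat f_I(\tau)|\le Ch^2$ for $|h\tau|\le\frac12$, and that

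$$\int_{|h\tau-j|\le1/2}|\hat f_I(\tau)|\,d\tau\le\frac{Cph}{|j|}\qquad(j\neq0).$$

Apply Fourier inversion to a Gaussian smoothing of $f_I$, and let the smoothing width tend to zero. This gives

$$\|f_I\circ k\|_{\rm op}\le Ch^2\int_0^{1/(2h)}\frac{d\tau}{(1+\tau)^\beta}+C\sum_{j\ge1}\frac{ph}j\Big(\frac hj\Big)^\beta\le Ch^{1+\beta}\log\frac1h .$$

Summing over $h=2^\alpha\varepsilon$ proves the claim. ■

### 5.2 The Effect of a Power of Two

**Lemma 12** *Suppose that $k$ equals a power of two $t_0$ at an interior point $(x_0,y_0)$ where both partial gradients are non-zero. Then, in floating point, $s_m(\rho)\ge c\,\varepsilon^2m^{1-d}$ for admissible $m$. The same holds for the restriction of $\rho$ to any fixed product neighborhood of $(x_0,y_0)$.*

**Proof** Choose coordinates and cubes $U,V$ as in (4), inside the given neighborhood and so small that $t_0/2<k<2t_0$. Choose points $x^{(1)},\dots,x^{(m)}$ on the $x_1$-axis with spacing $c/m$, and points $y^{(i)}$ on the $y_1$-axis with $k(x^{(i)},y^{(i)})=t_0$. By (4), the $y^{(i)}$ are also $c/m$-separated, and $|k(x^{(i)},y^{(j)})-t_0|\ge c/m$ for $i\ne j$.

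Fix a smooth non-negative bump that is positive at its center. Let $\varphi_i$ and $\psi_j$ be its $L^2$-normalized copies of radius $w=c_1/m$, centered at $x^{(i)}$ and $y^{(j)}$. For small $c_1$ both families are orthonormal.

Let $P_{ij}$ be the density of the image of $\varphi_i(x)\psi_j(y)\,dx\,dy$ under $k$. Change variables from $x_1$ to $t=k(x,y)$. The integrand has size $w^{-d}$, the remaining variables range over a set of volume $O(w^{2d-1})$, and each derivative in $t$ costs a factor $C/w$. Thus $P_{ij}$ is smooth, is supported in an interval of length $Cw$, and for small $c_1$ satisfies

$$|P_{ij}''|\le Cw^{d-3},\qquad P_{ii}(t_0)\ge cw^{d-1},\qquad P_{ij}(t_0)=0\quad(i\neq j).$$

Consider an interval of length $h$ between consecutive floating-point numbers. On it, $Q(t)-t$ has integral $0$ and first moment $h^3/24$ about the midpoint. By Taylor's theorem, the integrals over this interval satisfy

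$$\int(Q(t)-t)P_{ij}(t)\,dt=\frac{h^2}{24}\int P_{ij}'(t)\,dt+O(h^4w^{d-3}).$$

The spacing is $t_0\varepsilon$ above $t_0$ and $t_0\varepsilon/2$ below it. Summing over the $O(w/\varepsilon)$ intervals that meet the support of $P_{ij}$ gives

$$\iint\rho(x,y)\varphi_i(x)\psi_j(y)\,dx\,dy=-\frac{t_0^2\varepsilon^2}{32}P_{ij}(t_0)+O(\varepsilon^3w^{d-2}).$$

The main terms form a diagonal $m\times m$ matrix whose diagonal entries have modulus at least $c\varepsilon^2w^{d-1}$. The remainders form a matrix of norm at most $Cm\varepsilon^3w^{d-2}$. The ratio of the second quantity to the first is $O(m^2\varepsilon)=O(\varepsilon^{1/3})$, so $s_m(\rho)\ge c\varepsilon^2w^{d-1}$. ■

### 5.3 The Final Result

**Proof (of Theorem 3)** The lower bounds in (a) and (b) are Theorem 2. The lower bound in (c) follows from Lemma 12. For the upper bounds we verify the hypothesis of Proposition 8(a).

(a) Apply Hörmander's theorem (Theorem A.4) with a cutoff equal to $1$ on $\mathcal X\times\mathcal X$. It shows that $k$ has decay $d/2$, and Lemma 11 applies.

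(b) We have $\rho=k\cdot G(\varepsilon^{-1}\log k)$ with $G=e^{\varepsilon\sigma}-1$. The mean of $G$ is $\theta=(2/\varepsilon)\sinh(\varepsilon/2)-1\in[0,\varepsilon^2]$. Its variation over a period is $O(\varepsilon)$, so $|\hat G(j)|\le C\varepsilon/|j|$. Theorem A.4, with phase $\log k$ and with $k$ included in the amplitude, gives

$$\|\rho-\theta k\|_{\rm op}\le C\sum_{j\ge1}\frac\varepsilon j\Big(\frac\varepsilon j\Big)^{d/2}\le C\varepsilon^{1+d/2}.$$

(c) Take a finite smooth partition of unity such that, on each piece, a fixed $2\times2$ minor of $\partial_x\partial_yk$ does not vanish. Freeze the other $2(d-2)$ variables, apply Theorem A.4 in dimension two, and integrate over the frozen variables. This shows that $k$ has decay $1$, and Lemma 11 applies. ■

## 6. Matching Bounds II: Degenerate Kernels

Where the mixed derivatives degenerate, $k$ is close to a sum $a(x)+b(y)$ on an unusually large box. The next lemma turns such a box into many large singular values of $\rho$.

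**Lemma 13** *Let $U,V\subset\mathcal X$ be boxes of volumes $|U|$ and $|V|$, each identified with $[0,1]^d$ by an affine map. Suppose that, in these coordinates,*

$$\rho=h\sigma(k/h),\qquad k/h=a(x)+b(y)+M\Phi(x,y)\qquad\text{on }U\times V,$$

*where $\|\Phi\|_{C^3}\le C_0$ and $|\partial_{x_1}\partial_{y_1}\Phi|\ge1/C_0$. There are $c,C_1>0$, depending only on $C_0$ and $d$, such that $M\ge C_1m^2$ implies*

$$s_m(\rho)\ge c\,h\,(|U||V|)^{1/2}M^{-d/2}.$$

**Proof** We work on the unit cubes. Fix $x'$ and $y'$, and let $T$ be the operator on $L^2[0,1]$ with kernel $e(\tau\Phi)$, where $|\tau|\ge1$. The kernel of $TT^*$ is

$$\int_0^1e\big(\tau[\Phi(x_1,y_1)-\Phi(z,y_1)]\big)\,dy_1 .$$

The first $y_1$-derivative of the bracket has modulus at least $|x_1-z|/C_0$, and the second has modulus at most $C_0|x_1-z|$. One integration by parts bounds this kernel by $C\min(1,|\tau(x_1-z)|^{-1})$. Hence $\|T\|^2\le\|TT^*\|_{\rm HS}\le C|\tau|^{-1/2}$.

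Integrate over $x'$ and $y'$. Multiplication by $e(ja)$ or $e(jb)$ is unitary, so

$$\|e(jk/h)\|_{\rm op}\le C(|j|M)^{-1/4}\qquad(j\neq0).$$

The same bound holds for $|\iint e(jk/h)|$. Expanding $f=\sigma(k/h)$ in its Fourier series therefore gives

$$\|f\|_{\rm op}\le CM^{-1/4},\qquad|\langle f,e(k/h)\rangle|\ge\frac1{2\pi}-CM^{-1/4}\ge\frac17 .$$

Cut the $x$-cube into $N\le CM^d$ cubes of side at most $c/M$. In $e(a(x)+b(y)+M\Phi(x,y))$, replace $x$ by the center of its cube inside $\Phi$ only. This produces a kernel $f_1$ of rank at most $N$, with $|f_1|=1$ and $|f_1-e(k/h)|\le1/100$. Thus $|\langle f,f_1\rangle|\ge1/8$, and von Neumann's trace inequality yields

$$\frac1{64}\le\sum_{j\le N}s_j(f)^2\le CmM^{-1/2}+Ns_m(f)^2 .$$

For large $C_1$ we get $s_m(f)\ge cM^{-d/2}$. Returning to $U\times V$ multiplies the singular values by $(|U||V|)^{1/2}$. ■

### 6.1 Kernels on an Interval

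**Proof (of Theorem 4)** Cover $\mathcal X\times\mathcal X$ by finitely many of the neighborhoods in the theorem of Phong and Stein (Theorem A.5). Among their centers, let $z_*$ have the largest value of $\Delta(\cdot)$. A partition of unity shows that $k$ has decay $1/(2\Delta(z_*))\le1/2$. By Lemma 11 and Proposition 8, $\mathrm{Upper}(1+1/(2\Delta(z_*)))$ holds in both formats.

We now prove $\mathrm{Lower}(1+1/(2\Delta(z)))$ for every $z=(x_0,y_0)$. By (1), this implies $\Delta=\Delta(z_*)$ and completes the proof.

The polygon at $z$ has a supporting line $\kappa_1i+\kappa_2j=1$ through $(\Delta(z),\Delta(z))$. Here $\kappa_1,\kappa_2\ge0$ and $\kappa_1+\kappa_2=1/\Delta(z)$. For $0<w\le1$ put $x=x_0+w^{\kappa_1}\xi$ and $y=y_0+w^{\kappa_2}\eta$, with $(\xi,\eta)$ in a small fixed neighborhood of the origin. Then

$$k(x,y)=k(x,y_0)+k(x_0,y)-k(z)+w\Phi_w(\xi,\eta),$$

$$\Phi_w(\xi,\eta)=\sum_{i,j\ge1}c_{ij}\,w^{\kappa_1i+\kappa_2j-1}\xi^i\eta^j .$$

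All powers of $w$ that occur in $\Phi_w$ are non-negative, and at least one is zero. So, as $w\to0$, $\Phi_w$ converges in $C^3$ to an analytic function $\Phi_0$ with $\partial_\xi\partial_\eta\Phi_0\not\equiv0$. Fix a closed square on which this derivative has no zero, inside a quadrant that is mapped into $\mathcal X\times\mathcal X$. Its image is a rectangle $U\times V$ with $|U||V|=cw^{1/\Delta(z)}$.

In fixed point, $\rho=h\sigma(k/h)$ with $h=\varepsilon$. In floating point we need the grid to be uniform on $k(U\times V)$. Since $k(z)>0$, we can take the neighborhood so small that $k$ meets no power of two there, except possibly $k(z)$.

The function $k-k(z)$, divided by the lowest power of $w$ in its expansion, converges to a non-zero analytic function. Choose the square to avoid the zeros of that function as well. For small $w$, the difference $k-k(z)$ then has a fixed sign on $U\times V$. Hence $\rho=h\sigma(k/h)$ there, with $h$ a fixed multiple of $\varepsilon$.

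Take $M=C_1m^2$ and $w=Mh$, so that $w=O(\varepsilon^{1/3})$ for admissible $m$. Lemma 13 gives $s_m(\rho)\ge c\,\varepsilon^{1+1/(2\Delta(z))}/m$, which is the second inequality in (2). ■

### 6.2 Radial Kernels

**Proof (of Theorem 5)** We first show that $k$ has decay $\beta=(d-1)/2+1/\nu$. Note that $\beta\le d/2$. On the diagonal, $\partial_x\partial_yk=-g''(0)\mathbf I$, so Theorem A.4 handles a smooth cutoff to a neighborhood of the diagonal.

The remaining part of $e(\tau k)$ is the restriction of a convolution operator on $\mathbb R^d$ with multiplier

$$\int e\big(\tau g(\|z\|)-\omega\cdot z\big)\,\chi(\|z\|)\,dz .$$

Here $\chi$ is smooth and supported in a compact subinterval of $(0,\infty)$ on which $g'<0$ and $\nu(u)\le\nu$. Let $|\tau|$ be large.

If $\|\omega\|\le c|\tau|$ with small $c$, the gradient of the phase has norm at least $c|\tau|$. Repeated integration by parts then gives decay of every order.

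Otherwise, use polar coordinates and Theorem A.6(b). The multiplier becomes a sum of two integrals $\int e(\tau g(u)\pm\|\omega\|u)\,a_\pm(u)\,du$, where the supremum and the variation of $a_\pm$ are $O(|\tau|^{-(d-1)/2})$. Split the range into finitely many intervals, on each of which some $g^{(j)}$ with $2\le j\le\nu$ is bounded away from zero. The linear term does not affect these derivatives, so van der Corput's lemma contributes a factor $|\tau|^{-1/\nu}$.

Thus $k$ has decay $\beta$. Lemma 11 and Proposition 8 give both upper bounds.

For the lower bounds, let $\nu(u_0)=\nu$ with $0<u_0<D$, and choose interior points with $x_0-y_0=(u_0,0,\dots,0)$. Put

$$x=x_0+(w^{1/\nu}\xi_1,\,w^{1/2}\xi'),\qquad y=y_0+(w^{1/\nu}\eta_1,\,w^{1/2}\eta'),$$

where $\xi\in[2,3]^d$ and $\eta\in[0,1]^d$. These boxes satisfy $(|U||V|)^{1/2}=w^\beta$. Near $(x_0,y_0)$, the kernel is an analytic function of $x_1-y_1$ and $\|x'-y'\|^2$. Consequently,

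$$k=g(u_0)+g'(u_0)w^{1/\nu}(\xi_1-\eta_1)+w\Phi_w,$$

where, in $C^3$ as $w\to0$,

$$\Phi_w\to\frac{g^{(\nu)}(u_0)}{\nu!}(\xi_1-\eta_1)^\nu+\frac{g'(u_0)}{2u_0}\|\xi'-\eta'\|^2 .$$

The derivative $\partial_{\xi_1}\partial_{\eta_1}$ of the limit has no zero on the boxes. For small $w$, the values of $k$ there are close to $g(u_0)>0$ and below it. So in either format $\rho=h\sigma(k/h)$ on $U\times V$, with $h$ a fixed multiple of $\varepsilon$.

Lemma 13 with $M=C_1m^2$ and $w=Mh$ gives $s_m(\rho)\ge c\,\varepsilon^{1+\beta}m^{-d}$. This proves $\mathrm{Lower}(1+\beta)$ in both formats. If $(g(D),g(0))$ contains a power of two, Lemma 12 also gives $\mathrm{Lower}(2)$ in floating point. ■

## 7. Examples

### 7.1 Examples on an Interval

Let $k(x,y)=(1+x^Ny^N)/2$ on $[0,1]$. This kernel has rank two, so in exact arithmetic its eigenvalues obey a purely relative bound (Braun, 2006, Lemma 6). Here $\Delta=N$, and the exponent is $1+1/(2N)$ in fixed and in floating point. Thus the exponent $1$ given by Weyl's inequality can be approached, although by Theorem 4 it is never the fixed-point exponent on an interval.

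We turn to the kernel for which Braun observed the stagnation (his Figure 3(d)).

**Proposition 14** *The kernel $k(x,y)=2\sum_{i\ge1}e^{-i}\sin(ix/2)\sin(iy/2)$ on $[0,2\pi]$ has fixed-point exponent $13/10$.*

**Proof** Put $a=\cosh1$, $b=\sinh1$ and $P(\theta)=1/(a-\cos\theta)$. With $u=(x-y)/2$ and $v=(x+y)/2$, summing the series gives $k=\frac b2(P(u)-P(v))$. In particular $|k|\le1/b<1$.

Let $F=P''$. Then $\partial_x\partial_yk$ is a non-zero multiple of $H=F(u)+F(v)$, and

$$2H_x=F'(v)+F'(u),\qquad2H_y=F'(v)-F'(u),\qquad4H_{xx}=4H_{yy}=F''(u)+F''(v).$$

Where $H\neq0$, we have $\Delta(z)=1$. Where $H=0$ and $H_xH_y\ne0$, we have $\Delta(z)=3/2$. It remains to examine the points with $F(u)=-F(v)$ and $F'(u)^2=F'(v)^2$.

In terms of $t=P(\theta)\in(0.39,1.85)$, we have $P'^2=t^2W(t)$, $F=f(t)$ and $F'^2=G(t)$, where

$$W=-b^2t^2+2at-1,\qquad f=-2b^2t^3+3at^2-t,\qquad G=f'^2t^2W .$$

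The following facts are checked directly.

- In this range, $f<1$, and $f$ has a single zero $t_0=1.421\ldots$, where it turns negative. Also $f<-1$ for $t\ge1.6$.
- The roots of $f'$ are $0.121\ldots$ and $0.996\ldots$, so $f''/f'>2$ on $[1,1.6]$. There we also have $W>0.4$ and $W'>-1.34$. Hence $G'/G>4-3.4>0$ on $[1,1.6]$.
- For $t\le1$ we have $|f'|<1.6$ and $W<1$, so $G<3$. On the other hand, $G(t_0)>25$.

Suppose that $f(t_1)=-f(t_2)<0$. Then $t_2<t_0<t_1<1.6$, and therefore $G(t_2)<G(t_0)<G(t_1)$. So the remaining points are exactly those with $P(u)=P(v)=t_0$. Such a point exists on the edge $y=0$.

At these points exactly one of $H_x$ and $H_y$ vanishes, and $F''(u)=F''(v)=G'(t_0)/(2f'(t_0))\ne0$. The reduced Newton polygon thus has the vertices $(2,1)$ and $(1,3)$, or their mirror images. It meets the diagonal at $5/3$. Hence $\Delta=5/3$, and Theorem 4 applies. ■

In floating point, Lemma 11 and Theorem 2 give $\mathrm{Upper}(13/10)$ and $\mathrm{Lower}(3/2)$ for this kernel. In both formats, its floor is therefore $\varepsilon n^{-1/2}$ up to powers of $p$ when $p^C\le n\le\varepsilon^{-3/5}$.

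### 7.2 Examples with Radial Kernels

The eigenvalue in Definition 1 might be negative, in which case one could hope to remove the floor by discarding negative eigenvalues. The next result excludes this for the last two rows of Table 1.

**Proposition 15** *Suppose that the exponent $\gamma$ given by Theorem 5, in either format, is less than $1+d/2$. Fix $B>\gamma$, and take $r$ from Lemma 6. For small $\varepsilon$ and $n\ge p^C$, with probability at least $1-\delta$,*

$$\tilde l_{r+1}\ge p^{-C}F_\gamma\qquad\text{and}\qquad\tilde l_n\le-p^{-C}F_\gamma .$$

**Proof** Let $\mathbf R=\tilde{\mathbf K}_n-\mathbf K_n$. Since $\mathbf K_n$ is positive semidefinite and $l_{r+1}\le\varepsilon^B$, it suffices by the min-max principle to show that $\mathbf R$ and $-\mathbf R$ each have $r+1$ eigenvalues above $p^{-C}F_\gamma$.

The lower bound on $s_m(\rho)$ was proved inside $U\times V$, where $U$ and $V$ may be any small fixed disjoint balls around $x_0\ne y_0$. On $U\times U$ and $V\times V$ the grid is uniform and $\partial_x\partial_yk$ is invertible. As in Theorem 3(a), the restrictions of $\rho$ to these two sets have norm $O(\varepsilon^{1+d/2})$.

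Suppose first that $\varepsilon n^{-1/2}\le p^{-C_1}\varepsilon^\gamma$, with $C_1$ large. Consider the principal submatrix of $\mathbf R$ on the sample points in $U\cup V$. By Lemma 7(b), its off-diagonal block has $r+1$ singular values above $p^{-C}\varepsilon^\gamma$, with $C$ independent of $C_1$. By Lemma 7(a), its diagonal blocks have norm $O(\varepsilon^{1+d/2}+p^{1/2-C_1}\varepsilon^\gamma)$, which is negligible. Without the diagonal blocks, the non-zero eigenvalues are these singular values taken with both signs. This proves the claim in the first case.

In the other case, the proof of Proposition 8(a) gives $\|\mathbf R\|\le p^C\varepsilon n^{-1/2}$, and (3) gives $\|\mathbf R\|_{\rm HS}^2\ge p^{-C}\varepsilon^2$. So the moduli of the eigenvalues sum to at least $p^{-C}\varepsilon\sqrt n$. Since $|\operatorname{tr}\mathbf R|\le\varepsilon$, the positive and the negative eigenvalues each contribute at least a third of this sum when $n\ge p^C$. Any $r$ of them contribute at most $r\|\mathbf R\|$, which is negligible. The $(r+1)$st eigenvalue of each sign therefore has modulus at least $p^{-C}\varepsilon n^{-1/2}$, and in this case $F_\gamma\le p^C\varepsilon n^{-1/2}$. ■

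We also have $\tilde l_n\ge-\|\mathbf R\|\ge-p^CF_\gamma$. For these kernels, $F_\gamma$ is thus, up to powers of $p$, the smallest multiple of the identity that must be added to make $\tilde{\mathbf K}_n$ positive semidefinite.

## 8. Related Work

Braun's bounds have been refined by Araya Valdivia (2018), Jirak and Wahl (2018), Barzilai and Shamir (2024), and Stankewitz and Wahl (2026), among others. Belkin (2018) used approximation theory to bound the small eigenvalues of smooth kernel matrices, and Lemma 6 combines that idea with Braun's. All of this work concerns the unrounded matrix. Theorem 2 limits what any such refinement can give after rounding.

The sharpest results on rounded matrices use independent errors. Achlioptas et al. (2002) analyze randomized rounding of kernel matrices, for which the perturbation is $O(\varepsilon n^{-1/2})$ in our normalization. Dexter et al. (2024) and Ma et al. (2026) prove that stochastic rounding raises small singular values. Theorem 2 shows that no monotone rule with a comparable number of levels matches randomized rounding for large $n$.

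Boutsikas et al. (2024) give a qualitative model for the growth of small singular values in lower precision, under assumptions on singular value gaps. Liao et al. (2021) treat quantized kernel matrices when the dimension grows in proportion to $n$. Scott (2026) reports that Cholesky failures in Gaussian process fitting are caused mostly by rounding of the kernel entries. We know of no earlier work that determines the floor under deterministic rounding as $n\to\infty$, or that bounds it from below for a general format.

Several of our tools are borrowed. Fourier analysis of quantization error is classical (Sripad and Snyder, 1977). The operator estimates are those of Hörmander (1973) and Phong and Stein (1997), and the boxes in Section 6 are the usual examples that show such estimates to be sharp. Sampling rows and then columns, as in Lemma 7, goes back to Frieze et al. (2004).

A lower bound on the norm of the error would not suffice for our purpose, because a few large singular values could be absorbed by the relative term. Lemmas 10, 12 and 13 are needed to produce more large singular values than the kernel has significant eigenvalues.

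## 9. Conclusion and Outlook

For analytic kernels on a ball, rounding the entries imposes an absolute error term that no sample size removes. Where the exponent $\gamma$ exists, this term stops improving at about $n=\varepsilon^{-2(\gamma-1)}$. For the Gaussian kernel of Table 1, a logarithmic format has the optimal exponent, while fixed point and floating point fall short of it in every dimension.

Three questions remain.

(i) Our results are asymptotic in $p$ for a fixed kernel and dimension. We have not optimized the powers of $p$ or computed the constants, so the bounds are not numerical predictions for a particular machine format.

(ii) Theorems 3 and 5 do not cover all analytic kernels in dimension $d\ge2$.

(iii) In floating point the grid becomes finer near the zeros of $k$. Theorem 4 leaves the exponent of kernels with zeros open, including that of the sine kernel.

## Appendix A. Supplementary Results

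### A.1 Matrices and Polynomials

**Theorem A.1 (Weyl, Ostrowski)** (Horn and Johnson, 2013) *For Hermitian matrices, $|\lambda_i(\mathbf A+\mathbf E)-\lambda_i(\mathbf A)|\le\|\mathbf E\|$. The same holds for the positive eigenvalues, padded with zeros, of compact self-adjoint operators. For arbitrary matrices, $s_{i+j-1}(\mathbf A+\mathbf E)\le s_i(\mathbf A)+s_j(\mathbf E)$. For Hermitian $\mathbf A$ and positive definite $\mathbf G$,*

$$|\lambda_i(\mathbf G^{1/2}\mathbf A\mathbf G^{1/2})-\lambda_i(\mathbf A)|\le|\lambda_i(\mathbf A)|\,\|\mathbf G-\mathbf I\| .$$

**Theorem A.2** (Rudelson, 1999) *If $\hat\Sigma$ is the empirical second moment of $N$ i.i.d. vectors of norm at most $1$, then*

$$\mathrm E\|\hat\Sigma-\mathrm E\hat\Sigma\|\le C\big(N^{-1}\log(2N)\,\mathrm E\|\hat\Sigma\|\big)^{1/2}.$$

This dimension-free form follows by symmetrizing and applying Rudelson's lemma in the span of the $N$ vectors.

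**Theorem A.3** (Siciak, 1962; Kellogg, 1928) *A function that is real-analytic near a compact convex body is uniformly approximated there, within $Ce^{-cq}$, by polynomials of degree $q$. On a fixed ball, every polynomial $P$ of degree $q$ satisfies $\sup\|\nabla P\|\le Cq^2\sup|P|$.*

### A.2 Oscillatory Integrals

**Theorem A.4** (Hörmander, 1973) *Let $\chi\in C_c^\infty(\mathbb R^d\times\mathbb R^d)$, and let $\Phi$ be real and smooth with $\det\partial_x\partial_y\Phi\ne0$ on the support of $\chi$. Then $\|\chi\,e(\tau\Phi)\|_{\rm op}\le C(1+|\tau|)^{-d/2}$. The constant is uniform over smooth families of such pairs with a compact parameter set.*

**Theorem A.5** (Phong and Stein, 1997) *Let $\Phi$ be real-analytic near $z\in\mathbb R^2$ with $\partial_x\partial_y\Phi\not\equiv0$, and define $\Delta(z)$ from $\Phi$ as in Section 2.4. For smooth $\chi$ supported in a sufficiently small neighborhood of $z$,*

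$$\|\chi\,e(\tau\Phi)\|_{\rm op}\le C(1+|\tau|)^{-1/(2\Delta(z))}.$$

**Theorem A.6** (Stein, 1993, Chapter VIII) *(a) (van der Corput) If $\phi$ is real and $|\phi^{(j)}|\ge\tau>0$ on an interval, with $j\ge2$, then on that interval*

$$\Big|\int e(\phi)\,a\Big|\le C_j\,\tau^{-1/j}\Big(\sup|a|+\int|a'|\Big).$$

*(b) At radius $s\ge1$, the Fourier transform of the surface measure of the unit sphere in $\mathbb R^d$ equals $e(s)b_+(s)+e(-s)b_-(s)$, where $|b_\pm(s)|+s|b_\pm'(s)|\le Cs^{-(d-1)/2}$.*
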